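# Dimension-Dependent Convergence Rates of Damped and Regularized BFGS Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized Broyden–Fletcher–Goldfarb–Shanno (BFGS) methods avoid singular Hessian approximations by adding $\gamma I$ at every update. Since the undamped update still satisfies the secant equation, the cost of this safeguard is not evident. This paper determines the cost for exact gradients and unit steps. Near a minimizer with Hessian $A\succ0$, the damped and regularized method converges linearly with a factor $\rho$ satisfying $\rho/(1-\rho)\le4\gamma\,\mathrm{Tr}(A^{-1})$. On a quadratic it either terminates or fails to converge Q-superlinearly. Moreover, the dependence on the dimension $n$ is unavoidable. For the undamped update, on every quadratic with $n\ge5$ and from almost every initialization, $\rho/(1-\rho)$ has order $n\gamma/\|A\|$, up to factors depending only on the condition number. The method thus behaves like Newton's method with a shift of order $n\gamma$ rather than $\gamma$. The lower bound rests on a closed formula for the Jacobian of the iteration. A corresponding bound for the damped update is proved for isotropic Hessians.

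## I. Introduction

Quasi-Newton methods have been adapted in many ways to stochastic optimization [2], [3], where the curvature estimate must be protected against noise and nonconvexity. The regularized stochastic BFGS (RES) method of Mokhtari and Ribeiro [4] adds $\gamma I$ to the matrix at each iteration and subtracts $\gamma s_k$ from the gradient difference. This keeps all eigenvalues above $\gamma$ and preserves the secant equation. Powell's damping [5] was brought to stochastic nonconvex problems in [6], [7]. Chen, Wu, Chan and Lam [1] combined the two safeguards through a new damped parameter, and built a limited memory method on the resulting update.

The convergence results in these works use diminishing step sizes and uniform eigenvalue bounds, which do not reveal how well the matrix models the Hessian. In [1], a small loss of accuracy in some experiments is attributed to a bias of the method, but the bias is not quantified. We ask how large the bias of the update is. More precisely, if gradient noise is removed altogether, how much of the speed of BFGS survives the regularization?

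Without regularization, BFGS converges superlinearly [8], [9], and explicit rates are available [10]–[12]. In particular, Rodomanov and Nesterov [10] showed on quadratics that the update preserves the order $B_k\succeq A$, and that the trace of $A^{-1}B_k$ controls the progress. Our upper bound starts from these two ideas. However, their one-step estimate, applied to the regularized update, gives only a factor of order $\sqrt{\gamma\,\mathrm{Tr}(A^{-1})}$. Slow convergence of BFGS is usually shown by constructing special runs, as in [13]. We know of no earlier lower bound on the rate of the regularized update, even for a single run.

Our main contributions are as follows:

- **Upper bound.** An inequality coupling two consecutive steps removes the square root and gives a factor of order $\gamma\,\mathrm{Tr}(A^{-1})$ (Theorem 1). It allows damping and nonconvex objectives.
- **Loss of superlinear convergence.** On a quadratic, no infinite run converges Q-superlinearly, with or without damping (Theorem 2).
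- **Lower bound for almost every initialization.** We compute the Jacobian of the undamped iteration (Lemma 4) and show that the upper bound has the correct order in $n$ and $\gamma$ (Theorem 3 and Corollary 1).
- **Lower bound with damping.** For isotropic Hessians, a determinant identity gives a similar bound for every initialization satisfying an explicit rank condition (Theorem 4).

Treating an optimization method as a dynamical system is a classical approach [14], and our volume argument is an elementary form of the relation between Jacobians and Lyapunov exponents. The identities specific to BFGS appear to be new.

Section II formulates the problem. Sections III and IV prove the upper and lower bounds. Section V gives examples and a remedy, and Section VI concludes.

*Mathematical Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_A^2=x^TAx$. Eigenvalues $\lambda_j(\cdot)$ are listed in increasing order. For a sequence $z_k$, we write $\langle z\rangle=\frac1N\sum_{k=0}^{N-1}z_k$. A superscript $+$ denotes the next iterate.

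## II. Problem Formulation

Let $f:\mathbb R^n\to\mathbb R$ be twice continuously differentiable. Put $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Starting from $x_0$ and $B_0\succ0$, consider

$$x_{k+1}=x_k-B_k^{-1}g_k,\qquad B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{\tilde y_k\tilde y_k^T}{s_k^T\tilde y_k}+\gamma I,\tag{1}$$

where $\gamma>0$ and

$$\tilde y_k=\theta_ky_k+(1-\theta_k)(B_k+\delta I)s_k-\gamma s_k .$$

The run terminates if $g_k=0$. *Method D* is the damped update of [1, (14)–(16)]. With $X_k=s_k^T(B_k+\delta I)s_k$, it takes

$$\theta_k=\begin{cases}\dfrac{0.8X_k-\gamma\|s_k\|^2}{X_k-s_k^Ty_k},&\text{if } s_k^Ty_k\le0.2X_k+\gamma\|s_k\|^2,\\[2mm]1,&\text{otherwise.}\end{cases}\tag{2}$$

*Method U* always takes $\theta_k=1$, which is the matrix update of [4]. We write $\epsilon_k=1-\theta_k$ and call a step damped if $\epsilon_k>0$. By [1, Lemma 1], if $0.8\delta\ge\gamma$, then Method D satisfies $0<\theta_k\le1$, $s_k^T\tilde y_k\ge0.2X_k$ and $B_{k+1}\succ\gamma I$.

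Let $A\succ0$ be the Hessian at the minimizer $x_*$ under study, with eigenvalues $L=a_1\ge\dots\ge a_n=\mu$, and let $\kappa=L/\mu$.

*Assumption 1.* The parameters satisfy $\gamma\le\mu/4$ and, for Method D, $1.25\gamma\le\delta\le\sqrt{\gamma\mu}$.

This assumption is in force throughout, and it implies $\delta\le\mu/2$. Define

$$\tau=\gamma\,\mathrm{Tr}(A^{-1}),\qquad w=\gamma/L,\qquad \omega=nw,\qquad \chi=\frac{\omega}{e(1+\omega)},$$

so that $\omega\le\tau\le\kappa\omega$. The convergence factors are

$$\underline\rho=\liminf_{k\to\infty}\|g_k\|^{1/k},\qquad \overline\rho=\limsup_{k\to\infty}\|g_k\|^{1/k}.$$

For comparison, the shifted Newton iteration $x^+=x-(A+\lambda I)^{-1}g$ on a quadratic has a generic factor $\rho$ with $\rho/(1-\rho)=\lambda/\mu$.

## III. Convergence Analysis

### A. Properties of the Hessian Approximation

For $B\succ0$, write $S_s(B)=B-Bss^TB/(s^TBs)$. Since $v^TS_s(B)v=\min_t\|v+ts\|_B^2$, the map $S_s$ is monotone. The first lemma shows that the regularization eventually pushes $B_k$ above the Hessian.

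*Lemma 1.* Suppose that for $k\ge k_0$ we have $y_k=A_ks_k$, with $\frac78\mu I\preceq A_k\preceq2LI$ and $\|A_{k+1}-A_k\|\le\gamma/4$. For either method:

1. If $k\ge k_0$, then $\epsilon_k\le0.2$, and a damped step has $s_k^TB_ks_k\ge3s_k^Ty_k$.
2. For all large $k$, $B_{k+1}\succeq A_k$. If $f$ is quadratic and $B_0\succeq A$, then $B_k\succeq A$ for all $k$.

*Proof.* We omit the index $k$. By (2), $\theta\ge0.8$ because $0.8s^Ty\ge\gamma\|s\|^2$. In a damped step,

$$s^TBs\ge5s^Ty-(\delta+5\gamma)\|s\|^2\ge5s^Ty-1.75\mu\|s\|^2\ge3s^Ty .$$

For part 2, put $C=A_k-\gamma I$ and $\delta'=\delta-\gamma$. We claim that, for $0<\xi\le1$,

$$B\succeq\xi C+\tfrac\gamma2I\quad\Longrightarrow\quad B^+\succeq\xi C+\gamma I.\tag{3}$$

Let $R=B-\xi C$, $c=(\theta+\epsilon\xi)/\xi\ge1$ and $z=(\epsilon/c)(R+\delta'I)s$. Then $\tilde y=cMs$, where $M=\xi C+zz^T/(s^Tz)$ and the last term is omitted if $\epsilon=0$.

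In a damped step, $s^TRs\ge2s^Ty\ge1.75\mu\|s\|^2$ and $\delta'^2s^TR^{-1}s\le2\mu\|s\|^2$. Hence

$$\frac\epsilon c\left(s^TRs+2\delta'\|s\|^2+\delta'^2s^TR^{-1}s\right)\le s^TRs+\delta'\|s\|^2 .$$

This says that $z^TR^{-1}z\le s^Tz$, so $M\preceq B$. The same conclusion is immediate when $\epsilon=0$. Therefore

$$B^+-\gamma I\succeq S_s(M)+\frac{Mss^TM}{s^TMs}=M\succeq\xi C,$$

which proves (3).

Now suppose $B_{k+1}\succeq\xi C_k+\gamma I$, which holds at $k=k_0$ with $\xi=0$. Then $B_{k+1}\succeq\xi'C_{k+1}+\frac\gamma2I$ with $\xi'=\min\{1,\xi+\gamma/(8L)\}$. By (3), $\xi$ reaches $1$ in finitely many steps and stays there. The last assertion is (3) with $\xi=1$. ∎

From now on we use normalized coordinates, replacing $x$ by $A^{1/2}(x-x_*)$, $g$ by $A^{-1/2}g$, and $B$ by $A^{-1/2}BA^{-1/2}$. The Hessian becomes $I$, and $\gamma I$ becomes $W=\gamma A^{-1}$, with $\mathrm{Tr}\,W=\tau$ and $wI\preceq W\preceq I/4$. Put

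$$E=B-I,\qquad H=B^{-1},\qquad F=I-H,\qquad s=tu,\quad t=\|s\| .$$

In the splitting $\mathbb Ru\oplus u^\perp$, write

$$E=\begin{pmatrix}\alpha&\beta^T\\ \beta&G+\beta\beta^T/b\end{pmatrix},\qquad b=1+\alpha,\tag{4}$$

so that $S_u(B)=0\oplus(I+G)$. Define

$$r=\frac{\|g^+\|}{\|g\|},\qquad p=\frac{\|Bu\|^2}{b}-1=\alpha+\frac{\|\beta\|^2}b,\qquad m=\frac{g^TFg}{\|g\|^2}=\frac p{1+p}.$$

On a quadratic, $g^+=Fg=-tEu$, and an undamped step gives $E^+=S_u(B)-S_u(I-W)$. Thus

$$E^+=0\oplus\bar E^+,\qquad \bar E^+\succeq G+wI\qquad\text{(undamped step)}.\tag{5}$$

By Lemma 1, a damped step has $p\ge\alpha\ge2$ and $m\ge2/3$.

*Lemma 2.* Let $f$ be quadratic and $E_0\succeq0$.

1. $\mathrm{Tr}\,E_{k+1}\le\mathrm{Tr}\,E_k+\tau-\frac34p_k$. For Method U, $\frac34$ can be replaced by $1$.
2. For $k\ge n-1$ and $1\le j\le n-1$,
$$\lambda_{j+1}(E_k)\ge\ell_j:=\max_{1\le i\le j}\frac{(j+1-i)\gamma}{a_i}\ge jw .$$
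3. As $N\to\infty$, we have $w\langle\mathrm{Tr}\,H\rangle\le\ln5+o(1)$ for Method D, and $w\langle\mathrm{Tr}\,H\rangle\le\ln\frac43+\langle\ln b\rangle+o(1)$ for Method U.

*Proof.* 1. We have $\tilde y=\theta C's+\epsilon Bs$, where $C'=I-W+(\epsilon/\theta)\delta'A^{-1}$ satisfies $0\prec C'\preceq(1+\frac{\epsilon}{2\theta})I$. The function $y\mapsto\|y\|^2/s^Ty$ is convex where $s^Ty>0$, so

$$\frac{\|\tilde y\|^2}{s^T\tilde y}\le\theta+\frac\epsilon2+\epsilon(1+p)=1+\epsilon\left(p+\tfrac12\right)\le1+\frac p4 .$$

The last inequality uses $p\ge2$ when $\epsilon>0$. Now take traces in (1).

2. By (1), $E_{k+h}\succeq hW-Q$ for some $Q\succeq0$ of rank at most $h$. Weyl's inequality gives $\lambda_{i+h}(E_{k+h})\ge h\gamma/a_i$. Take $h=j+1-i$.

3. The BFGS determinant formula gives $\det(B^+-W)=\det B\cdot s^T\tilde y/s^TBs$. Also, $\ln\det B^+-\ln\det(B^+-W)\ge\mathrm{Tr}(WH^+)$. Hence

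$$w\,\mathrm{Tr}\,H^+\le\ln\det B^+-\ln\det B+\ln\frac{s^TBs}{s^T\tilde y}.$$

The last ratio is at most $5$ for Method D and at most $4b/3$ for Method U. Sum over $k$, noting that $\ln\det B_N=O(\ln N)$ by part 1. ∎

*Remark.* Part 2 explains the role of the dimension. Each update raises all $n$ eigenvalues but corrects only one direction. The excess over the Hessian is therefore at least $\gamma,2\gamma,\dots,(n-1)\gamma$ in the original coordinates.

### B. Two-Step Inequalities

The estimate $r^2\le m$ loses a square root. The next lemma shows that whenever this loss is real, it is repaid at the following step.

*Lemma 3.* Let $f$ be quadratic, $E\succeq0$ and $g^+\ne0$. Put $q=2p+3p^+$. For either method,

$$r^2\le m,\qquad r^2\le m(2m+m^+),\qquad r^2\le\frac\alpha b\,q.\tag{6}$$

For an undamped step we also have

$$r^2(1+p)\le\alpha q.\tag{7}$$

*Proof.* The first inequality follows from $0\preceq F\preceq I$. In a damped step the other two follow from $m\ge2/3$, $\alpha/b\ge2/3$ and $q\ge4$.

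Consider an undamped step. Since $Eu\ne0$, we have $\alpha>0$. From $E\succeq0$ and (4),

$$G\succeq\frac{\beta\beta^T}{\alpha}-\frac{\beta\beta^T}{b}=\frac{\beta\beta^T}{\alpha b}.\tag{8}$$

By (5) and the monotonicity of matrix inversion, $F^+\succeq0\oplus\beta\beta^T/(bp)$. With $h=\alpha^2+\|\beta\|^2$, it follows that

$$r^2=\frac h{b(1+p)},\qquad m^+\ge\frac{\|\beta\|^4}{bph}.\tag{9}$$

Let $z=\|\beta\|^2/h$. Then $r^2z^2\le mm^+$ and

$$r^2(1-z)=\frac\alpha b\cdot\frac\alpha{1+p}\le m^2 .$$

As $2(1-z)+z^2\ge1$, the second inequality in (6) follows.

For (7), we must show $h/b\le\alpha q$. If $\|\beta\|\le\alpha$, then $h/b\le2\alpha p$. Otherwise,

$$bph-\|\beta\|^4=\alpha bh+\alpha^2\|\beta\|^2\le3\alpha b\|\beta\|^2,$$

so (9) gives $p^+=m^+/(1-m^+)\ge\|\beta\|^2/(3\alpha b)$. Thus $h/b\le\alpha p+3\alpha p^+$. Finally, (7) implies the third inequality in (6), because $b\le1+p$. ∎

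### C. Convergence Result

*Theorem 1.*

1. Let $f$ be quadratic and $B_0\succeq A$. Put $\tau_N=\tau+[\mathrm{Tr}(A^{-1}B_0)-n+\tau]/N$. In the original coordinates, both methods satisfy
$$\|x_N-x_*\|_A\le\left(\frac{4\tau_N}{1+4\tau_N}\right)^N\|x_0-x_*\|_A .$$
Consequently, for every $B_0\succ0$,
$$\frac{\overline\rho}{1-\overline\rho}\le4\gamma\,\mathrm{Tr}(A^{-1}).\tag{10}$$
2. Let $f$ be any twice continuously differentiable function. If the iterates of Method D converge to a point $x_*$ with $\nabla^2f(x_*)=A\succ0$, then (10) holds.

*Proof.* 1. Assume $g_N\neq0$. By Lemma 2, $\sum_{k=0}^Np_k\le\frac43N\tau_N$. Define $\bar m$ by $\bar m/(1-\bar m)=\frac43\tau_N$. By concavity of $p/(1+p)$, both $\langle m\rangle$ and $\langle m^+\rangle$ are at most $\bar m$. Then (6) and the arithmetic–geometric mean inequality give

$$\Big(\prod_{k<N}r_k\Big)^{1/N}\le\varrho:=\min\{\sqrt{\bar m},\sqrt3\,\bar m\}.$$

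The quotient of $\varrho/(1-\varrho)$ by $\bar m/(1-\bar m)$ is largest at $\bar m=1/3$, where it equals $1+\sqrt3<3$. This proves the bound. For general $B_0$, restart the count at the time given by Lemma 1.

2. The mean Hessians $A_k=\int_0^1\nabla^2f(x_k+\xi s_k)\,d\xi$ tend to $A$, so Lemma 1 applies. In normalized coordinates,

$$H_k\preceq(1+o(1))I,\qquad g_{k+1}=F_kg_k+o(\|g_k\|),$$

and damped steps have $p_k\ge2-o(1)$. The proofs of Lemma 2, part 1, and of $r_k^2\le m_k$ carry over with additive errors $o(1)$.

We claim that also $r_k^2\le m_k(2m_k+m_{k+1})+o(1)$. Suppose this fails by a fixed positive amount along a subsequence. Eventually along it, $r_k$ is bounded away from zero and $m_k\le1/2$. The step is then undamped, and $\|H_kg_k\|\ge\|g_k\|/2$.

We can write $H_{k+1}=\tilde H(I+W\tilde H)^{-1}$, where $\tilde H$ is the inverse BFGS update of $H_k$ with the pair $(u_k,(A_k-W)u_k)$. Hence $r_k$, $m_k$ and $m_{k+1}$ are continuous functions of $(g_k/\|g_k\|,H_k,A_k)$ on a compact set containing these data, singular $H\succeq0$ included. Replacing $(H_k,A_k)$ by $(H_k/\max\{1,\|H_k\|\},I)$ changes them by $o(1)$. The new data satisfy Lemma 3 for Method U, a contradiction.

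Thus, for each $\varepsilon>0$, the first two inequalities in (6) eventually hold with every $m_k$ replaced by $m_k+\varepsilon$. Repeat the argument of part 1 and let $\varepsilon\to0$. ∎

## IV. Lower Bounds

Throughout this section $f$ is quadratic.

### A. Loss of Superlinear Convergence

*Theorem 2.* Every run of either method that does not terminate satisfies

$$\limsup_{k\to\infty}\frac{\|x_{k+1}-x_*\|_A}{\|x_k-x_*\|_A}\ge\frac{\gamma}{2L+3\gamma}.$$

*Proof.* By Lemma 1, we may assume $E_k\succeq0$. A damped step has $r\ge m\ge2/3$, so we may also assume that all steps are undamped.

Put $w'=w/(1+w)$. By (5), $F_{k+1}u_k=0$, and $F_{k+1}\succeq w'I$ on $u_k^\perp$. Hence $g_{k+2}\perp u_k$ and $\sin\angle(g_{k+1},u_k)\le r_{k+1}/w'$. Also $\sin\angle(g_k,u_k)\le r_k$, since $g_{k+1}=g_k+t_ku_k$. Apply the triangle inequality to the lines spanned by $u_k,g_{k+1},u_{k+1},g_{k+2}$. This gives

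$$1\le r_{k+1}/w'+r_{k+1}+r_{k+2}/w',$$

and so $\max\{r_{k+1},r_{k+2}\}\ge w/(2+3w)$. ∎

A bound growing with $n$ cannot hold for every run, since a run may stay in an invariant subspace. We show next that such exceptions have measure zero for Method U.

### B. General Quadratics

Let $n\ge2$, and let $T:(g,E)\mapsto(g^+,E^+)$ be one step of Method U. Its image consists of pairs with singular $E^+$. Let $\Sigma$ be the hypersurface of pairs with $g\ne0$, $I+E\succ0$ and $\operatorname{rank}E=n-1$. Let $\Sigma_+$ be the part where $E\succeq0$.

A point of $\Sigma$ is described by $g$, a unit kernel vector $\pm v$, and the restriction $\bar E$ of $E$ to $v^\perp$. We use the measure $d\nu=dg\,dv\,d\bar E$, where $dv$ is surface measure and $d\bar E$ is Lebesgue measure in an orthonormal basis of $v^\perp$.

*Lemma 4.* The Jacobian of $T$ on $\Sigma$ with respect to $\nu$ is

$$J=\frac{|\alpha|}{b^2}\,(u^Tv)^2\,\pi,\qquad \pi:=\frac{|\det\bar E|}{\det B}.\tag{11}$$

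The map $T$ is injective on $\Sigma_+\cap\{J>0\}$. For each $k\ge1$, the initial pairs whose $k$-th iterate lies outside $\Sigma$, or in a given $\nu$-null set, form a Lebesgue-null set.

*Proof.* On the open set of all pairs with $g\ne0$ and $B\succ0$, we use the coordinates $(t,u,g^+,\bar E^+)$. The change of variables has three parts:

- Since $g=-Bs$, we have $dg\,dE=\det B\;t^{n-1}dt\,du\,dE$.
- For fixed $u$, the matrix $E$ is determined by $Eu$ and its lower block in (4), and $\bar E^+$ differs from that block by a function of $(u,Eu)$.
- Since $g^+=-tEu$, we have $d(Eu)=t^{-n}dg^+$.

Together these give

$$dg\,dE=\det B\;\frac{dt}t\;dg^+\,du\,d\bar E^+.\tag{12}$$

In particular, $T$ is a submersion, and its fibers are obtained by varying $t$.

Near $\Sigma$, write $E=\lambda vv^T+\bar E$. At $\lambda=0$, a variation $\dot v$ changes the off-diagonal block by $-\bar E\dot v$. So $dE=|\det\bar E|\,d\lambda\,dv\,d\bar E$, that is,

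$$dg\,dE=d(\det E)\,d\nu\qquad\text{on }\Sigma.\tag{13}$$

Evaluate the volume forms (12) and (13) on the fiber vector $t\,\partial_t$ together with a basis of the tangent space of $\Sigma$. This yields $J=|t\,\partial_t\det E|/\det B$.

Replacing $t$ by $t/\sigma$ along a fiber multiplies $(\alpha,\beta)$ by $\sigma$ and leaves $G$ fixed. Call the resulting matrix $E(\sigma)$. Let $v=(v_1,v_2)$ be the kernel vector at $\sigma=1$, so that $v_1=u^Tv$ and $\beta^Tv_2=-\alpha v_1$. From (4),

$$v^TE(\sigma)v=v_2^TGv_2-v_1^2\,\frac{\sigma\alpha}{1+\sigma\alpha}.\tag{14}$$

At $\sigma=1$, the derivative of $\det E(\sigma)$ is $\det\bar E$ times the derivative of (14), which is $-v_1^2\alpha/b^2$. This proves (11).

Suppose two distinct points of $\Sigma_+\cap\{J>0\}$ have the same image. They have the same $u$, whose sign is fixed by $u^Tg^+=-t\alpha<0$. Take the point with larger $t$ as the base point. The other has $\sigma>1$, and (14) gives $v^TE(\sigma)v<0$, a contradiction.

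Finally, for fixed $E$, the set where $J=0$ is a proper quadric together with a hyperplane in $s$. Hence $T|_\Sigma$ is a local diffeomorphism almost everywhere. Triples $(g,v,\bar E)$ with $g=0$ or singular $\bar E$ are $\nu$-null. The last assertion follows by induction, using (12) for the first step. ∎

We also need two elementary bounds. Since $(n-1)!\ge(n/e)^{n-1}$,

$$\prod_{j=1}^{n-1}\frac{jw}{1+\omega}\ge\chi^{n-1}.\tag{15}$$

The function $\ln(1+1/z)-1/(1+z)$ is positive and decreasing on $(0,\infty)$, with integral $1$. Hence, if $z_j\ge jh>0$ for all $j$,

$$\sum_j\ln\Big(1+\frac1{z_j}\Big)\le\frac1h+\sum_j\frac1{1+z_j}.\tag{16}$$

*Theorem 3.* Let $n\ge5$. For Lebesgue-almost every $(x_0,B_0)$ with $B_0\succ0$, Method U does not terminate and satisfies

$$\underline\rho^{\,n-4}\ge\frac1{(5\tau)^3}\prod_{j=1}^{n-1}\frac{\ell_j}{1+\ell_j}.\tag{17}$$

If $\omega\ge1$, it also satisfies

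$$\ln\frac1{\underline\rho}\le\frac{30\ln(240\kappa)}{\omega}.\tag{18}$$

*Proof.* By Lemmas 1 and 4, it suffices to treat $\nu$-almost every starting point in $\Sigma_+$. We may assume that $J_k>0$ along the whole orbit, which excludes termination.

*Step 1: a volume inequality.* Let $\Omega$ be the set of such points with $\mathrm{Tr}\,E_0\le M$. On $\Omega$, the map $T^N$ is injective with Jacobian $\Pi_N=\prod_{k<N}J_k$, and $\mathrm{Tr}\,E_N\le M+N\tau$. The function $\phi(g)=\|g\|^{-n}(1+\ln^2\|g\|)^{-1}$ is integrable on $\mathbb R^n$. A change of variables therefore gives

$$\int_\Omega\Pi_N\,\phi(g_N)\,d\nu=O\big(N^{n(n-1)/2}\big).$$

It follows that $\sum_NN^{-n^2}\Pi_N\phi(g_N)<\infty$ almost everywhere on $\Omega$, for every integer $M$. With $D_N=\ln(\|g_0\|/\|g_N\|)\ge0$, we obtain

$$nD_N\le-\ln\Pi_N+2\ln(1+D_N)+O(\ln N).\tag{19}$$

*Step 2: a lower bound on $\Pi_N$.* For $k\ge1$, we have $v_k=\pm u_{k-1}$ and $H_ku_{k-1}=u_{k-1}$. Thus

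$$u_{k-1}^Ts_k=-u_{k-1}^Tg_k=t_{k-1}\alpha_{k-1},\qquad (u_k^Tv_k)^2=\alpha_{k-1}^2t_{k-1}^2/t_k^2 .$$

The product of these factors telescopes. As $t_{N-1}\alpha_{N-1}\le\|g_N\|$, there is a constant $c>0$, depending on the orbit, such that

$$\Pi_N\ge c\,\|g_N\|^{-2}\prod_{k<N}\alpha_k^3b_k^{-2}\pi_k .$$

Bound $\alpha_k$ from below by (7) and substitute into (19). This gives

$$(n-4)\frac{D_N}N\le\big\langle3\ln q-3\ln(1+p)+2\ln b-\ln\pi\big\rangle+\frac{2\ln(1+D_N)}N+o(1).\tag{20}$$

By Lemma 2, $\langle p\rangle\le\tau+o(1)$ and $\langle q\rangle\le5\tau+o(1)$. Moreover, $\pi_k\ge\prod_j\ell_j/(1+\ell_j)$ for $k\ge n-1$. Since $1\le b\le1+p$, Jensen's inequality and (20) show that $d:=\limsup D_N/N$ is finite. As $\underline\rho=e^{-d}$, they also give (17).

*Step 3: proof of (18).* Theorem 1 gives $d>0$. Let $N\to\infty$ along a sequence with $D_N/N\to d$. By (6),

$$\frac1{1+p}=1-m\le1-r^2\le-2\ln r,$$

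so Jensen's inequality gives $-\langle\ln(1+p)\rangle\le\ln(2d)+o(1)$.

Next, $F_{k+1}u_k=0$ implies $g_{k+2}=F_{k+1}(I-u_ku_k^T)g_k$. Therefore

$$r_k^2r_{k+1}^2\le\frac{\|\beta_k\|^2}{b_k^2+\|\beta_k\|^2}=1-\frac{b_k}{1+p_k}.$$

This yields $\langle b/(1+p)\rangle\le4d+o(1)$. Putting $\zeta=4d(1+\tau)$, we get $\langle\ln b\rangle\le\ln\zeta+o(1)$, and in particular $\zeta\ge1$. By (16) and Lemma 2,

$$-\langle\ln\pi\rangle\le\frac1w+\langle\mathrm{Tr}\,H\rangle+o(1)\le\frac{1.3+\ln\zeta}w+o(1).$$

Substituting these bounds into (20), and using $w\le1/4$, we find

$$(n-4)d\le3\ln(2.5\zeta)+2\ln\zeta+\frac{1.3+\ln\zeta}w\le\frac3w(1+\ln\zeta).$$

Thus $\zeta\le\Lambda(1+\ln\zeta)$, where $\Lambda=12(1+\tau)/((n-4)w)$. Since $1+\ln\zeta\le\ln(2\Lambda)+\zeta/(2\Lambda)$, we obtain $\zeta\le2\Lambda\ln(2\Lambda)$, that is,

$$d\le\frac{6\ln(2\Lambda)}{(n-4)w}.$$

Finally, $(n-4)w\ge\omega/5$, and $2\Lambda\le240\kappa$ when $\omega\ge1$. ∎

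*Corollary 1.* There is an absolute constant $c>0$ such that, for $n\ge5+\ln\kappa$ and almost every $(x_0,B_0)$, Method U satisfies

$$\frac{c}{\ln(e\kappa)}\,\frac{n\gamma}L\le\frac{\underline\rho}{1-\underline\rho}\le\frac{\overline\rho}{1-\overline\rho}\le\frac{4n\gamma}\mu .$$

The same holds for all $n\ge5$ if $c$ is allowed to depend on $\kappa$.

*Proof.* The upper bound is (10). From (15), (17) and $\tau\le\kappa\omega$,

$$\underline\rho\ge\chi\,[5e\kappa(1+\omega)]^{-3/(n-4)}.$$

If $\omega\le30\ln(240\kappa)$, the bracket is $O(\kappa^2)$. Hence $\underline\rho\ge c'\min\{\omega,1\}$, where $c'$ is absolute if $n\ge5+\ln\kappa$ and depends only on $\kappa$ otherwise. For larger $\omega$, use (18) and $e^d-1\le2d$ for $0\le d\le1$. ∎

### C. The Damped Update

A damped step leaves the hypersurface $\Sigma$, so the preceding argument does not apply. For isotropic Hessians, we use the Krylov determinant

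$$\mathcal K(B,g)=\big|\det[g,Bg,\dots,B^{n-1}g]\big|$$

in place of the volume. As is familiar from controllability matrices in linear systems theory, column operations show that $\mathcal K(B,g)$ is unchanged when multiples of $I$ and $gg^T$ are added to $B$.

*Theorem 4.* Let $A=LI$, $n\ge3$ and $\delta\le3\gamma$. For every initialization with $B_0\succeq A$ and $\mathcal K(B_0,g_0)\ne0$, Method D does not terminate and satisfies

$$\underline\rho\ge0.4\chi\,[62(1+\omega)^2]^{-1/(n-2)},\qquad \ln\frac1{\underline\rho}\le\frac{4.2/w+\ln(9\omega(1+\omega))}{n-2}.\tag{21}$$

*Proof.* Rescale so that $L=1$ and $\gamma=w$. Then $\epsilon\delta\le0.6w$. Suppose $\mathcal K(B,g)\ne0$. Then $u$ is not an eigenvector of $B$, so $\alpha>0$.

Put $Z=E^+-\epsilon\delta I$ and $c=u^T\tilde y/t=1+\epsilon\alpha+\epsilon\delta-w$. From (1) and (4),

$$Z=\begin{pmatrix}\epsilon\alpha&\epsilon\beta^T\\ \epsilon\beta&G+\epsilon^2\beta\beta^T/c+(w-\epsilon\delta)I\end{pmatrix}.$$

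Column operations give $\mathcal K(B,u)=\mathcal K(G,\beta)$, the latter taken in dimension $n-1$. In the same way, $\mathcal K(B^+,u)=\epsilon^{n-1}\mathcal K(G,\beta)$. For $\epsilon>0$, we have $g=-tBu$ and $g^+=-(t/\epsilon)Zu$, and $Z$ commutes with $B^+$. Therefore

$$\frac{\mathcal K(B^+,g^+)}{\mathcal K(B,g)}=\frac{|\det Z|}{\epsilon\det B}=\frac{\alpha\,|\det Y|}{b\det(I+G)},\tag{22}$$

where

$$Y=G+(w-\epsilon\delta)I-\Big(\frac\epsilon\alpha-\frac{\epsilon^2}c\Big)\beta\beta^T .$$

The equality of the outer terms in (22) holds with $\epsilon$ as a free parameter, so it extends to $\epsilon=0$ by continuity.

Since $c\le1+\epsilon\alpha$,

$$Y\succeq G+0.4wI-\frac{\epsilon\,\beta\beta^T}{\alpha(1+\epsilon\alpha)}.$$

By (8), the right side is positive definite, with determinant at least $\frac{1-\epsilon}{1+\epsilon\alpha}\det(G+0.4wI)$. Interlacing gives $\lambda_j(G)\ge\lambda_j(E)$. Using the third inequality in (6), we conclude that $\mathcal K$ stays nonzero and

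$$\frac{\mathcal K(B^+,g^+)}{\mathcal K(B,g)}\ge\frac{0.8\,r^2}{q(1+0.2p)}\,P,\qquad P:=\prod_{j=1}^{n-1}\frac{\lambda_j(E)+0.4w}{1+\lambda_j(E)}.$$

On the other hand, Hadamard's inequality gives $\mathcal K(B_N,g_N)\le\|g_N\|^n\|B_N\|^{n(n-1)/2}$. By Lemma 2, $\|B_N\|=O(N)$ and $\langle p\rangle\le\frac43\omega+o(1)$. Multiplying the one-step bounds and applying Jensen's inequality yields

$$(n-2)\ln\frac1{\underline\rho}\le\ln(9\omega(1+\omega))+\limsup_{N\to\infty}\langle-\ln P\rangle .$$

For $k\ge n-1$, Lemma 2 gives $\lambda_j(E_k)\ge(j-1)w$. Hence $P_k\ge(0.4\chi)^{n-1}$ by (15), which proves the first bound in (21). Applying (16) with $z_j=\lambda_j(E_k)+0.4w$ and $h=0.4w$ gives $-\ln P_k\le2.5/w+\mathrm{Tr}\,H_k$. The second bound now follows from Lemma 2, part 3, since $2.5+\ln5<4.2$. ∎

In particular, on these runs $\rho/(1-\rho)$ has exact order $n\gamma/L$, for both $\rho=\underline\rho$ and $\rho=\overline\rho$, whenever $w\ln(2+\omega)\le1$.

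## V. Examples and a Remedy

*1) A perfectly conditioned problem.* Take $A=I$, $n=10^6$, $\delta=2\gamma$, and the value $\gamma=10^{-4}$ used in the experiments of [1]. Newton's method with shift $\gamma$ has a factor of about $10^{-4}$. In contrast, Theorems 1 and 4 place the factor of Method D between $0.958$ and $0.998$ for almost every $(x_0,B_0)$ with $B_0\succeq I$. Backtracking from a unit step does not help. When $B\succeq A$, we have $f(x+s)-f(x)\le\frac12g^Ts$, so the unit step passes the Armijo test for every constant up to $1/2$.

*2) Decaying spectra.* Let $a_i=Li^{-\upsilon}$ for a fixed $\upsilon>0$, and suppose $\tau\le1$. Then $\tau\le wn^{\upsilon+1}$ and $w(j/2)^{\upsilon+1}\le\ell_j\le\tau$. For Method U with $n\ge5$, (10) and (17) give

$$c_\upsilon\tau\le\underline\rho\le\overline\rho\le4\tau$$

almost everywhere, with $c_\upsilon>0$ depending only on $\upsilon$. The trace is thus the correct quantity here, even though $\kappa$ is unbounded.

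*3) Removing the accumulation.* Suppose the previous shift is removed before each update:

$$B_{k+1}=S_{s_k}(B_k-\gamma I)+\frac{\tilde y_k\tilde y_k^T}{s_k^T\tilde y_k}+\gamma I,\qquad \tilde y_k=y_k-\gamma s_k,\qquad B_0\succ\gamma I .$$

This is a structured secant update in the spirit of [15], and it retains both the eigenvalue floor and the secant equation. On a quadratic, $B_k-\gamma I$ undergoes ordinary BFGS updates for the matrix $C=A-\gamma I$. By [9, Theorem 3.2], BFGS matrices $\tilde B_k$ generated from any pairs $(s_k,Cs_k)$ satisfy $\|(\tilde B_k-C)s_k\|=o(\|s_k\|)$. Since $g_{k+1}=-(B_k-A)s_k$ and $\|s_k\|\le\|g_k\|/\gamma$, convergence is Q-superlinear. The slowdown proved above is therefore caused by the accumulation of the shift, and not by the floor.

## VI. Conclusion

The regularization of the BFGS update replaces superlinear convergence by a linear rate whose size is governed by $\gamma\,\mathrm{Tr}(A^{-1})$. For bounded condition number, the upper and lower bounds for the undamped update agree up to constants for almost every initialization. To keep a prescribed rate, $\gamma$ must therefore decrease in inverse proportion to the dimension.

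The results concern exact gradients, unit steps and full memory. They do not cover the limited memory algorithm of [1], in which the number of accumulated shifts is bounded by the memory size. Theorem 3 gives no guarantee for a prescribed matrix such as $B_0=LI$, although it covers almost every perturbation of it. A lower bound growing with $n$ remains open for Method D with a general Hessian.
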